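# Necessary and sufficient conditions for absolute regularity of non-stationary log-linear count processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leucht and Neumann proved that count processes $X_t=\lfloor\sigma_tY_t\rfloor$ with an arbitrary trend are absolutely regular if $a+b\gamma<1$. Here $a,b$ are the Lipschitz constants of the link, and $\gamma\ge1$ depends on the innovation density, which has to be monotone or differentiable. We determine, for an arbitrary density, exactly when all these processes are absolutely regular and exactly when the rate is geometric. The sharp contraction condition is $a+b\kappa<1$, where $\kappa\le\gamma$ depends only on the support of the innovations and equals one for most standard distributions. Under an explosive trend $\kappa$ drops out, and we identify the optimal geometric rate.

## 1. Motivation and description of the model

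Inference for counts with a strong trend cannot rely on stationarity, and mixing properties usually take its place. We ask when they are available in the model of Leucht and Neumann (2025), which is designed for such data.

Let $Y$ be a positive random variable with density $p$, and let $Y_0,Y_1,\dots$ be copies of $Y$. The model is
$$X_t=\lfloor\sigma_tY_t\rfloor,\qquad \ln\sigma_{t+1}=\ln f(\sigma_t,X_t)+C_t,\qquad t\in\mathbb N_0, \tag{1.1}$$
where $\sigma_0,Y_0,Y_1,\dots,C_0,C_1,\dots$ are independent. With $\Delta(x,x')=|\ln(x+1)-\ln(x'+1)|$, the link satisfies
$$|\ln f(\sigma,x)-\ln f(\sigma',x')|\le a\,|\ln\sigma-\ln\sigma'|+b\,\Delta(x,x') \tag{1.2}$$
for all $\sigma,\sigma'>0$ and $x,x'\in\mathbb N_0$. Moreover,
$$M:=E|\ln\sigma_0|+\sup_tE|C_t-EC_t|<\infty. \tag{1.3}$$
The means $EC_t$ are unrestricted. For fixed $p$, let $\mathcal M(a,b)$ be the class of all processes satisfying (1.1)–(1.3).

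Theorem 2.1 of Leucht and Neumann (2025) assumes that $E\ln^+Y<\infty$ and that $p$ is bounded and either non-increasing or differentiable with $\int y|p'(y)|\,dy<\infty$. It states that the coefficients of absolute regularity are $O((a+b\gamma)^n)$, provided that
$$a+b\gamma<1,\qquad \gamma=\int_0^\infty\sup_{y\ge x}p(y)\,dx. \tag{1.4}$$
Since $\gamma\ge\sup_y yp(y)$, this leaves little room for feedback when $Y$ is concentrated. If $\ln Y$ is normal with standard deviation $0.1$, for instance, then $\gamma>3.9$.

We replace the assumptions on contraction, smoothness and moments by conditions that are necessary and sufficient. In the example just given, the answer is $a+b<1$.

Related results mostly concern other conditional distributions. Log-linear Poisson autoregressions go back to Fokianos and Tjøstheim (2011). Neumann (2011) proved absolute regularity of stationary contractive Poisson processes. Trends were admitted by Doukhan, Leucht and Neumann (2022) and by Debaly, Neumann and Truquet (2023), who also use contraction in the mean. Doukhan and Neumann (2019) need contraction only in the hidden variable and obtain the rate $\rho^{\sqrt n}$. However, their drift condition excludes unbounded trends, and their similarity condition requires any two conditional distributions to overlap. Lu and Zhu (2026) found the exact stationarity region of softplus INGARCH models and proved geometric mixing below the unit root, in a setting without trend. We know of no earlier improvement of (1.4) or converse to it.

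Section 2 contains the main results and Section 3 a statistical consequence. The proofs follow in Sections 4 to 6. They use some facts about the conditional distributions, which are established in Section 7.

## 2. Exact conditions for absolute regularity of the count process

Write $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. Let $\beta^X(k,n)$ be the total variation distance between the joint law of $(X_0,\dots,X_k)$ and $(X_{k+n},X_{k+n+1},\dots)$ and the product of their laws. Put $\beta^X(n)=\sup_k\beta^X(k,n)$. The count process is *absolutely regular* if $\beta^X(n)\to0$, and *geometrically* so if $\beta^X(n)=O(\rho^n)$ for some $\rho<1$.

Let $\pi_\lambda$ be the law of $\lfloor e^\lambda Y\rfloor$. The constant $\gamma$ controls the *mean* of $\Delta(X,X')$ in a coupling of $\pi_\lambda$ and $\pi_{\lambda'}$. We shall see that only the *smallest possible value* matters. Define
$$g(\lambda,\lambda')=\inf\{\Delta(x,x'):\ \pi_\lambda(x)>0,\ \pi_{\lambda'}(x')>0\},\qquad 
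\kappa=\max\Big\{1,\ \sup_{\lambda\ne\lambda'}\frac{g(\lambda,\lambda')}{|\lambda-\lambda'|}\Big\}.$$

The reason is that rounding causes only a bounded error on the logarithmic scale. If $a+b<1$, common innovations therefore bring two trajectories within a fixed distance, whatever the trend. From there it is enough that further contraction has positive probability.

Smoothness is measured through the density $q(x)=e^xp(e^x)$ of $\ln Y$ and the Hellinger distance $H(u)$ between $q$ and its translate,
$$H^2(u)=\frac12\int\big(\sqrt{q(x)}-\sqrt{q(x-u)}\big)^2dx.$$
We use two pairs of conditions, the second being stronger than the first.

- **(A1)** $a=0$, or $\int_0^1H^2(u)\,u^{-1}du<\infty$.
- **(A2)** $b=0$, or $E\ln(1+|\ln Y|)<\infty$.
- **(B1)** $a=0$, or $H(u)=O(|u|^s)$ as $u\to0$, for some $s\in(0,1]$.
- **(B2)** $b=0$, or $E|\ln Y|^s<\infty$ for some $s\in(0,1]$.

**Theorem 2.1.** *Let $p$ be any probability density on $(0,\infty)$ and let $a,b\ge0$.*

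*(i) All count processes in $\mathcal M(a,b)$ are absolutely regular if and only if $a+b\kappa<1$ and (A1), (A2) hold.*

*(ii) All of them are geometrically absolutely regular if and only if $a+b\kappa<1$ and (B1), (B2) hold.*

*Under these conditions $\beta^X(n)\le(1+M)\varepsilon_n$, where $\varepsilon_n$ depends only on $a,b,p$ and tends to zero, geometrically in case (ii).*

The constant $\kappa$ is usually easy to find.

**Proposition 2.1.**

*(i) We have $\kappa<\infty$ and $\kappa\le\gamma$. If $\kappa>1$, the supremum in its definition is attained.*

*(ii) If the support of $Y$ is unbounded or contains $0$, then $\kappa=1$.*

*(iii) If the support is $[y_0,y_1]$ with $0<y_0<y_1<\infty$, then $\kappa=\max\{1,\ \ln2/\ln(y_1/y_0)\}$.*

Rounding matters less when the counts are large. Let $\mathcal M_\infty(a,b)$ consist of the *explosive* members of $\mathcal M(a,b)$, that is, those with $\sigma_t\ge s_t$ almost surely for some constants $s_t\to\infty$.

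**Theorem 2.2.**

*(i) Both equivalences in Theorem 2.1 hold for $\mathcal M_\infty(a,b)$, with $a+b<1$ in place of $a+b\kappa<1$.*

*(ii) Suppose that $a+b<1$, $E|\ln Y|<\infty$ and $q$ has bounded variation. Then every member of $\mathcal M_\infty(a,b)$ satisfies $\beta^X(n)=O(\rho^n)$ for each $\rho>a+b$. If $b>0$, some member satisfies $\beta^X(n)\ge c_0(a+b)^n$ for all $n\geq1$, with $c_0>0$.*

**Remark 1.** The assumptions of Leucht and Neumann imply that $q$ has bounded variation and that $E|\ln Y|<\infty$. Hence (B1) and (B2) hold with $s=1/2$. Since $\kappa\le\gamma$, all their processes are covered.

For every gamma, Weibull, log-normal or Pareto distribution, the exact condition is $a+b<1$. This includes unbounded densities. For the uniform distribution on $[1,2]$ we have $\gamma=2$ and $\kappa=1$.

Necessity in our theorems refers to the class: if a condition fails, then some member lacks the property in question. Also, $\varepsilon_n$ is not explicit, so the explicit bound of Leucht and Neumann remains useful under (1.4).

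**Remark 2.** The factor $\kappa$ is needed even for a log-linear link. Let $Y$ be uniform on $[1,\sqrt2]$, so that $\kappa=2$, and let $a+b<1\le a+2b$. Consider
$$\ln\sigma_{t+1}=a\ln\sigma_t+b\ln(X_t+1)-\tfrac12(1-a)\ln2 .$$
If $\sigma_0=1/\sqrt2$, all counts are zero. If $\sigma_0=1$, all counts are positive. A random choice between these two initial values is never forgotten.

**Remark 3.** Continuity and positivity of $p$ do not imply (A1). Let $\widehat\varphi$ be the unitary Fourier transform of $\varphi=\sqrt q$. Then $H^2(u)=\int|\widehat\varphi(z)|^2(1-\cos uz)\,dz$, so the integral in (A1) is finite exactly when $\int|\widehat\varphi(z)|^2\ln^+|z|\,dz<\infty$. This fails for
$$\varphi(x)\propto e^{-x^2}\Big(2+\sum_{j\ge1}j^{-2}\cos(2^{j^3}x)\Big),$$
whose transform is a sum of positive Gaussian functions, with heights proportional to $j^{-2}$ at $\pm2^{j^3}$.

## 3. An application to trend estimation

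Consider the specification
$$\ln\sigma_t=a\ln\sigma_{t-1}+b\ln(X_{t-1}+1)+c\ln t,\qquad \sigma_0\ge1, \tag{3.1}$$
with $a,b\ge0$ and $c>0$. It is explosive because $\sigma_t\ge t^c$. Regressing $\ln(X_t+1)$ on $\ln t$ gives the estimator
$$\widehat\tau_n=\frac{\sum_{t=1}^n\ln t\,\ln(X_t+1)}{\sum_{t=1}^n(\ln t)^2}$$
of the growth exponent. Leucht and Neumann (2025, Proposition 3.1) proved its asymptotic normality under (1.4). Theorem 2.2 extends their result to the whole range $a+b<1$.

**Proposition 3.1.** *In model (3.1), suppose that $a+b<1$, that (B1) holds, and that $E|\ln\sigma_0|^r+E|\ln Y|^r<\infty$ for some $r>2$. Then*
$$\sqrt n\,\ln n\,(\widehat\tau_n-E\widehat\tau_n)\ \xrightarrow{d}\ \mathcal N\Big(0,\ \operatorname{var}(\ln Y)\frac{(1-a)^2}{(1-a-b)^2}\Big).$$

## 4. Proof of Theorem 2.1

Throughout the proofs we write
$$\theta=a+b,\quad \lambda_t=\ln\sigma_t,\quad \xi=\ln Y,\quad \xi_t=\ln Y_t,\quad F(\lambda,x)=\ln f(e^\lambda,x),$$
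and we use the convention $0^0=1$.

Let $h(u)=\ln(\lfloor e^u\rfloor+1)$, so that $\ln(X_t+1)=h(\lambda_t+\xi_t)$. Considering $u<0$ and $u\ge0$ separately gives $0\le h(u)-u^+\le e^{-|u|}$. Hence
$$|h(u)-h(v)|\le|u-v|+\max\{e^{-|u|},e^{-|v|}\}\le|u-v|+1. \tag{4.1}$$

Put $\omega(u)=\frac12\int|q(x)-q(x-u)|\,dx$. Both $H$ and $\omega$ are continuous, even and subadditive, and they vanish only at $0$. They satisfy $H^2\le\omega\le\sqrt2H$. Discretization increases neither distance, so
$$d_{TV}(\pi_\lambda,\pi_{\lambda'})\le\omega(\lambda-\lambda'),\qquad \sum_x\sqrt{\pi_\lambda(x)\pi_{\lambda'}(x)}\ge1-H^2(\lambda-\lambda'). \tag{4.2}$$
We denote by $\bar H(r)$ and $\bar\omega(r)$ the suprema of $H$ and $\omega$ over $[-r,r]$.

### 4.1. Upper bounds

In this subsection $\theta<1$ and $K=2/(1-\theta)$. Repeated coupling attempts were used for count processes by Doukhan and Neumann (2019). The combination of contraction at short distances with a positive chance of reaching them underlies the weak Harris theorem of Hairer, Mattingly and Scheutzow (2011). We use both ideas, in a form that involves only the distance between two states and not their location.

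Let $Q^n_{t,\lambda}$ be the law of $(X_{t+n},X_{t+n+1},\dots)$ when (1.1) is started at time $t$ from $\lambda_t=\lambda$. Define
$$d_n(r)=\sup d_{TV}(Q^n_{t,\lambda},Q^n_{t,\lambda'}),\qquad D_n=d_n(K).$$
The supremum is over all $t$, all $|\lambda-\lambda'|\le r$, and all links and covariate laws admitted in $\mathcal M(a,b)$. Thus $d_n(r)$ depends only on $a,b,p$. It is non-decreasing in $r$ and non-increasing in $n$. Subdividing the interval between $\lambda$ and $\lambda'$ gives
$$d_n(r)\le\min\{1,(1+r)D_n\}. \tag{4.3}$$

By the Markov property, $Q^{n+1}_{t,\lambda}=E\,Q^n_{t+1,F(\lambda,X)+C_t}$, where $X\sim\pi_\lambda$ is independent of $C_t$. We use the same $C_t$ for two starting points. Convexity of $d_{TV}$ then shows that every coupling $(X,X')$ of $\pi_\lambda$ and $\pi_{\lambda'}$ satisfies
$$d_{TV}(Q^{n+1}_{t,\lambda},Q^{n+1}_{t,\lambda'})\le E\,d_n\big(a|\lambda-\lambda'|+b\Delta(X,X')\big). \tag{4.4}$$

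With a common innovation, (4.1) and (4.4) give $d_{n+1}(r)\le d_n(\theta r+1)$. The iterates of $r\mapsto\theta r+1$ converge to $K/2$. So for each $r$ there is an integer $j(r)$ with
$$d_{n+j(r)}(r)\le D_n\qquad\text{for all }n\ge0. \tag{4.5}$$

Now let $(\lambda'_t,\xi'_t,C'_t)_t$ be an independent copy of $(\lambda_t,\xi_t,C_t)_t$, and put $R_t=|\lambda_t-\lambda_t'|$. Given $\sigma_0$ and $(Y_t,C_t)_{t\le k}$, the counts from time $k+n$ on have law $Q^{n-1}_{k+1,\lambda_{k+1}}$. Their unconditional law is $EQ^{n-1}_{k+1,\lambda'_{k+1}}$. Therefore, for $n\ge1$,
$$\beta^X(k,n)\le E\,d_{TV}\big(Q^{n-1}_{k+1,\lambda_{k+1}},Q^{n-1}_{k+1,\lambda'_{k+1}}\big)\le E\,d_{n-1}(R_{k+1}). \tag{4.6}$$

The first lemma is a pathwise variant of Lemma 4.1 of Leucht and Neumann (2025).

**Lemma 4.1.** *Under (A2) there is a function $\chi$, depending only on $a,b,p$, such that $\chi(z)\to0$ as $z\downarrow0$ and*
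$$\sup_tE\min\{1,(1+R_t)z\}\le(1+M)\chi(z),\qquad z\ge0.$$
*In particular, $(R_t)$ is tight. Under (B2), $\chi(z)=O(z^s)$ as $z\downarrow 0$. If $E|\xi|<\infty$, then $\sup_tER_t<\infty$.*

*Proof.* By (1.2) and (4.1),
$$R_{t+1}\le\theta R_t+1+|C_t-C_t'|+b|\xi_t-\xi_t'|.$$
Iteration gives $R_t\le A_t+U_t$, where
$$A_t=\theta^tR_0+\sum_{j<t}\theta^{t-1-j}(1+|C_j-C_j'|),\qquad U_t=b\sum_{j<t}\theta^{t-1-j}|\xi_j-\xi'_j|.$$
Here $1+EA_t\le(1+M)K$, and $U_t$ is stochastically dominated by $U=b\sum_{j\ge0}\theta^j|\xi_j-\xi_j'|$. Under (A2), $U$ is finite almost surely by the Borel–Cantelli lemma. We can therefore take $\chi(z)=Kz+E\min\{1,zU\}$.

Under (B2), subadditivity of $x\mapsto x^s$ gives $EU^s<\infty$, and $\min\{1,zU\}\le z^sU^s$. The last claim follows from the case $s=1$. ∎

The next estimate follows Kakutani (1948) in multiplying Hellinger affinities. Related square summability conditions are known for chains with infinite memory; see Johansson and Öberg (2003) and Gallesco, Gallo and Takahashi (2014).

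**Lemma 4.2.** *We have*
$$d_0(r)\le\sum_{j\ge0}\bar\omega(a^jr)\qquad\text{and}\qquad d_0(r)\le\psi(r):=\Big(2\sum_{j\ge0}\bar H^2(a^jr)\Big)^{1/2}.$$
*Under (A1), $\psi(r)\to0$ as $r\downarrow0$.*

*Proof.* By convexity we may condition on the covariates. Starting from $\lambda$ at time $t$, a string $x_0,\dots,x_N$ has probability $\prod_j\pi_{\mu_j}(x_j)$, where $\mu_0=\lambda$ and $\mu_{j+1}=F(\mu_j,x_j)+C_{t+j}$. Define $\mu_j'$ from $\lambda'$ and the same string. If $|\lambda-\lambda'|\le r$, then $|\mu_j-\mu'_j|\le a^jr$.

Sum over $x_N$ first, then over $x_{N-1}$, and so on. By (4.2),
$$\sum_{x_0,\dots,x_N}\prod_j\sqrt{\pi_{\mu_j}(x_j)\pi_{\mu'_j}(x_j)}\ \ge\ \prod_j\big(1-\bar H^2(a^jr)\big)\ \ge\ 1-\tfrac12\psi^2(r).$$
The two laws of the string are thus at total variation distance at most $\psi(r)$. The same summation with $\min\{\pi_{\mu_j}(x_j),\pi_{\mu_j'}(x_j)\}$ in place of the square root shows that they have common mass at least $1-\sum_j\bar\omega(a^jr)$. Letting $N\to\infty$ proves both bounds.

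For $a=0$, the last claim follows from continuity of $H$. Let $a>0$. If $|u|\le r$, then $H^2(u)\le2H^2(v)+2H^2(v+u)$ for every $v$. Averaging over $v\in[2r,3r]$ gives
$$\bar H^2(r)\le\frac4r\int_r^{4r}H^2(v)\,dv\le16\int_r^{4r}H^2(v)\frac{dv}v.$$
No point lies in more than $1+\ln4/\ln(1/a)$ of the intervals $[a^jr,4a^jr]$. Hence $\psi^2(r)$ is at most a constant times $\int_0^{4r}H^2(v)v^{-1}dv$, which tends to zero. ∎

The constant $\kappa$ enters only through the following lemma.

**Lemma 4.3.** *Let $a+b\kappa<1$ and $\delta\in(0,1]$. There are $m\ge1$ and $\epsilon\in(0,1)$ such that*
$$D_{n+m}\le\epsilon\,d_n(\delta)+(1-\epsilon)D_n\qquad\text{for all }n\ge0. \tag{4.7}$$

*Proof.* Put $\eta=(1-a-b\kappa)\delta/2$, and define $r_0=K$ and $r_{i+1}=(a+b\kappa)r_i+\eta$. This sequence decreases to $\delta/2$, so $r_J\le\delta$ for some $J\ge1$.

Lemma 7.1 provides $B<\infty$ and $\epsilon_1\in(0,1)$ with the following property. Whenever $|\lambda-\lambda'|\le K$, some coupling satisfies
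$$\Delta(X,X')\le B\ \text{ a.s.},\qquad P\big(\Delta(X,X')\le\kappa|\lambda-\lambda'|+\eta\big)\ge\epsilon_1.$$
Insert this coupling into (4.4). Since $a,b\le1$, we obtain
$$d_{N+1}(r_i)\le\epsilon_1d_N(r_{i+1})+(1-\epsilon_1)\,d_N(K+B).$$
Let $j=j(K+B)$. For $N\ge n+j$, (4.5) gives $d_N(K+B)\le D_n$. Applying the last display $J$ times yields
$$D_{n+j+J}\le\epsilon_1^J\,d_{n+j}(r_J)+(1-\epsilon_1^J)D_n.$$
As $d_{n+j}(r_J)\le d_n(\delta)$, this is (4.7) with $m=j+J$ and $\epsilon=\epsilon_1^J$. ∎

**Lemma 4.4.** *Under (B1) there is a $\delta\in(0,1]$, depending only on $a$ and $p$, such that (4.7) for this $\delta$ implies $D_n\le\rho^{n-m}$ for some $\rho<1$ and all $n$.*

*Proof.* Let $|\lambda-\lambda'|\le r\le1$. By Lemma 7.2 there is a coupling with $P(X\ne X')\le\bar\omega(r)$ and $E\Delta(X,X')\le r+\bar\omega(r)$.

On $\{X=X'\}$, the integrand in (4.4) is at most $d_n(ar)$. On the complement it is at most $(2+\Delta(X,X'))D_n$, by (4.3). With $w(r)=r+3\bar\omega(r)$, we get
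$$d_{n+1}(r)\le d_n(ar)+w(r)D_n.$$
Iterate this inequality and use $d_0(a^n\delta)\le\sum_{j\ge n}w(a^j\delta)$, which follows from Lemma 4.2. Setting $D_i=1$ for $i<0$, we find
$$d_n(\delta)\le\sum_{j\ge0}w(a^j\delta)D_{n-1-j}. \tag{4.8}$$

Fix $\rho_0\in(a^s,1)$, taking $s=1$ if $a=0$. Choose $\delta$ so small that
$$\sum_{j\ge0}w(a^j\delta)\rho_0^{-j-1}\le\tfrac12.$$
For $a>0$ this is possible because $w(r)=O(r^s)$. For $a=0$ the sum equals $w(\delta)/\rho_0$, which tends to zero with $\delta$.

Put $\rho=\max\{\rho_0,(1-\epsilon/2)^{1/m}\}$. The bound $D_i\le\rho^{i-m}$ is trivial for $i\le m$. Suppose that it holds for all $i<n+m$, where $n\ge1$. Then (4.8) gives $d_n(\delta)\le\rho^{n-m}/2$, and (4.7) gives
$$D_{n+m}\le(1-\epsilon/2)\rho^{n-m}\le\rho^n.$$
The claim follows by induction. ∎

### 4.2. Lower bounds

We construct three kinds of examples, which concern the support, the smoothness and the tails of $Y$, respectively.

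Two of them use the following identity. Suppose that, given a fair coin $I\in\{0,1\}$, two random elements are independent with laws $P_I$ and $\widetilde P_I$. Their joint law minus the product of their marginals is $\frac14(P_0-P_1)\otimes(\widetilde P_0-\widetilde P_1)$. Their coefficient of absolute regularity therefore equals
$$\tfrac12\,d_{TV}(P_0,P_1)\,d_{TV}(\widetilde P_0,\widetilde P_1). \tag{4.9}$$

**Lemma 4.5.** *If $a+b<1\le a+b\kappa$, then $\mathcal M(a,b)$ contains a stationary process with $\beta^X(n)\ge1/2$ for all $n\geq1$.*

*Proof.* Here $\kappa>1$. By Proposition 2.1(i), there are $\mu<\mu'$ with $g(\mu,\mu')=\kappa(\mu'-\mu)$. The supports $\mathcal S$ of $\pi_\mu$ and $\mathcal S'$ of $\pi_{\mu'}$ are disjoint. Set $C_t=0$ and
$$F(\lambda,x)=\min\Big\{\mu',\ \mu+a|\lambda-\mu|+b\inf_{y\in\mathcal S}\Delta(x,y)\Big\}.$$
This link satisfies (1.2). For $x\in\mathcal S$ we have $F(\mu,x)=\mu$. For $x\in\mathcal S'$ we have $F(\mu',x)=\mu'$, because $a+b\kappa\ge1$.

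Let $\lambda_0$ be uniform on $\{\mu,\mu'\}$. Then $\lambda_t=\lambda_0$ for all $t$, and the counts are conditionally i.i.d. By (4.9), $\beta^X(0,n)=1/2$. ∎

**Lemma 4.6.** *Let $0<\alpha\le\min\{a,1\}$ and $u\ne0$. There are a member of $\mathcal M_\infty(a,b)$ and a constant $c_0>0$ such that*
$$\beta^X(n)\ge c_0\Big\{1-\exp\Big(-\frac12\sum_{t\ge n}H^2(\alpha^tu)\Big)\Big\},\qquad n\ge1.$$

*Proof.* The distributions $\pi_m$ and $\pi_{m+v}$ record the masses that $Y$ and $e^vY$ give to the cells of a grid of width $e^{-m}$. As $m\to\infty$, the associated histograms converge in $L^1$ to the densities of $Y$ and $e^vY$. Hence the Hellinger distance between $\pi_m$ and $\pi_{m+v}$ converges to $H(v)$.

Choose $m_t\ge t$ so large that the squared Hellinger distance between $\pi_{m_t}$ and $\pi_{m_t+\alpha^tu}$ is at least $H^2(\alpha^tu)/2$. With a fair coin $I$, set
$$F(\lambda,x)=\alpha\lambda,\qquad C_t=m_{t+1}-\alpha m_t,\qquad\lambda_0=m_0+Iu.$$
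Then $\lambda_t=m_t+I\alpha^tu$, and the counts are independent given $I$.

The Hellinger affinity of the two conditional laws of $(X_t)_{t\ge n}$ is at most $\exp(-\frac12\sum_{t\ge n}H^2(\alpha^tu))$. Their total variation distance is at least one minus their affinity. Now (4.9) gives the claim with $c_0=\frac12d_{TV}(\pi_{m_0},\pi_{m_0+u})>0$. ∎

The last example is asymptotically a linear autoregression, for which the role of the logarithmic moment is classical (Vervaat, 1979). We need the Kolmogorov–Rogozin inequality (Petrov, 1995, Chapter 2). Write $\operatorname{conc}(Z,\ell)=\sup_xP(x\le Z\le x+\ell)$. There is an absolute constant $A$ such that, for independent $Z_1,\dots,Z_k$ and $0<\ell\le\ell'$,
$$\operatorname{conc}\Big(\sum_jZ_j,\ell'\Big)\le A\,\frac{\ell'}{\ell}\Big(\sum_j\big(1-\operatorname{conc}(Z_j,\ell)\big)\Big)^{-1/2}. \tag{4.10}$$

**Lemma 4.7.** *Let $b>0$ and $\theta\le1$. Some member of $\mathcal M_\infty(a,b)$ has the following properties.*

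*(i) If $\theta=1$ or $E\ln(1+|\xi|)=\infty$, then $\beta^X(n)=1$ for all $n\ge1$.*

*(ii) Otherwise, let $z$ be a median of the almost surely convergent series $S=b\sum_{j\ge0}\theta^j\xi_j$. Then, for some $c_0>0$,*
$$\beta^X(n)\ge c_0\,E\min\{1,\theta^{n-1}|S-z|\},\qquad n\ge1.$$

*Proof.* Put $S_t=b\sum_{j<t}\theta^{t-1-j}\xi_j$, and take
$$F(\lambda,x)=a\lambda+b\ln(x+1),\qquad\lambda_0=m_0,\qquad C_t=m_{t+1}-\theta m_t.$$
Choose the constants $m_t\ge0$ successively, so large that $C_t\ge t$ and $P(m_t+S_t+\xi_t<t)\le2^{-t}$. Then $\lambda_{t+1}\ge t$, so the process is explosive.

The rounding errors $\zeta_t=\ln(X_t+1)-\lambda_t-\xi_t$ satisfy
$$0\le\zeta_t\le\ln(1+e^{-\lambda_t-\xi_t}). \tag{4.11}$$
By induction,
$$\lambda_t-m_t=S_t+b\sum_{j<t}\theta^{t-1-j}\zeta_j\ge S_t.$$
The Borel–Cantelli lemma now shows that almost surely $\zeta_t\le e^{-t}$ for all large $t$. In particular, $\sum_t\zeta_t<\infty$.

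Fix $n$. The variable $\Lambda_k=\lambda_{k+1}-m_{k+1}$ is a function of $X_0,\dots,X_k$, while $W_k=\ln(X_{k+n}+1)-m_{k+n}$ is a function of $X_{k+n}$. We have
$$\Lambda_k=S_{k+1}+e_k,\qquad W_k=\theta^{n-1}S_{k+1}+V_{k,n}+e_k'. \tag{4.12}$$
Here $V_{k,n}=S_{k+n}-\theta^{n-1}S_{k+1}+\xi_{k+n}$ is independent of $S_{k+1}$ and has the law of $S_{n-1}+\xi_{n-1}$. The remainders $e_k,e_k'$ lie in $[0,\sum_t\zeta_t]$. If $\theta<1$, they tend to zero almost surely as $k\to\infty$.

(i) Let $z_0$ be a median of $\xi$. An interval that misses $z_0$ contains $\xi$ with probability at most $1/2$. Therefore
$$1-\operatorname{conc}(b\theta^j\xi,\ell)\ge\tfrac12P\big(b|\xi-z_0|>\ell\theta^{-j}\big).$$
Under either hypothesis, the right side is not summable in $j$ when $\ell$ is small. By (4.10), $\operatorname{conc}(S_k,\ell')\to0$ for every $\ell'$. Since $(e_k)$ is tight, the same holds for $\Lambda_k$.

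Consider the strip $\{(x,y):|y-\theta^{n-1}x|\le R\}$. For each $R$, its probability under the product of the laws of $\Lambda_k$ and $W_k$ thus tends to zero as $k\to\infty$. By (4.12), the sequence $(W_k-\theta^{n-1}\Lambda_k)_k$ is tight. So the probability of the strip under the joint law tends to one as $R\to\infty$, uniformly in $k$. Hence $\beta^X(n)=1$.

(ii) By (4.12), $(\Lambda_k,W_k)$ converges in law to $(S,\theta^{n-1}S+V_n)$, where $V_n$ is independent of $S$ and has the law of $S_{n-1}+\xi_{n-1}$. The variable $S$ has a density, and $(V_n)$ is tight.

Let $\phi(x)=\frac12+\frac1\pi\arctan x$. Then $\operatorname{cov}(\mathbf 1\{\Lambda_k>z\},\phi(W_k))\le\beta^X(n)$. Let $S'$ be a copy of $S$ that is independent of $(S,V_n)$. Passing to the limit gives
$$\beta^X(n)\ge\tfrac12E\Big[\big(\mathbf 1\{S>z\}-\mathbf 1\{S'>z\}\big)\big(\phi(\theta^{n-1}S+V_n)-\phi(\theta^{n-1}S'+V_n)\big)\Big].$$
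The integrand is non-negative.

Choose $R$ with $P(|S'|\le R)\ge3/4$ and $\inf_nP(|V_n|\le R)\ge1/2$. There is a $c_1>0$ such that $|\phi(x)-\phi(y)|\ge c_1\min\{1,|x-y|\}$ whenever $|y|\le2R$. Consider the event that $S$ and $S'$ lie on opposite sides of $z$, $|S'|\le R$ and $|V_n|\le R$. Its conditional probability given $S$ is at least $1/8$, and on it $|S-S'|\ge|S-z|$. The claim follows with $c_0=c_1/16$. ∎

### 4.3. Completion of the proof

*Sufficiency.* Suppose that $a+b\kappa<1$ and that (A1), (A2) hold. The sequence $D_n$ decreases to a limit $D_\infty$. By Lemmas 4.2 and 4.3,
$$D_\infty\le\epsilon\psi(\delta)+(1-\epsilon)D_\infty.$$
So $D_\infty\le\psi(\delta)$ for every $\delta\in(0,1]$, and hence $D_\infty=0$. From (4.3), (4.6) and Lemma 4.1 we obtain
$$\beta^X(n)\le(1+M)\chi(D_{n-1})\longrightarrow0.$$
Under (B1) and (B2), $\varepsilon_n=\chi(D_{n-1})$ decays geometrically, by Lemmas 4.1 and 4.4.

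*Necessity in (i).* Suppose first only that all members of $\mathcal M_\infty(a,b)$ are absolutely regular. Lemma 4.6 with $\alpha=1$ rules out $a\ge1$. Lemma 4.7(i), applied to the pair $(a,1-a)$, rules out $a<1\le a+b$. Thus $\theta<1$, and another application of Lemma 4.7(i) gives (A2).

Let $a>0$. By Lemma 4.6 with $\alpha=a$, the function
$$N(u)=\Big(\sum_{t\ge0}H^2(a^tu)\Big)^{1/2}$$
is finite everywhere. It is lower semicontinuous, so by Baire's theorem it is bounded on some interval. Being even and subadditive, it is then bounded on $[0,1]$. Hence
$$\int_0^1H^2(u)\frac{du}u=\int_a^1N^2(u)\frac{du}u<\infty,$$
which is (A1).

If all members of the larger class $\mathcal M(a,b)$ are absolutely regular, Lemma 4.5 gives in addition $a+b\kappa<1$.

*Necessity in (ii).* It remains to derive (B1) and (B2). For this it suffices that all members of $\mathcal M_\infty(a,b)$ are geometrically absolutely regular. We already know that $\theta<1$ and (A2) then hold.

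Let $a>0$. Lemma 4.6 shows that $H(a^nu)$ decays geometrically for each $u$. Put $N_j(u)=\sup_{n\ge0}e^{n/j}H(a^nu)$. The closed sets $\{N_j\le j\}$, $j\ge1$, cover $\mathbb R$. As before, some $N_j$ is bounded on $[0,1]$. Writing $v\in(0,1]$ as $a^nu$ with $u\in(a,1]$, we get $H(v)=O(v^s)$ for $s=\min\{1,1/(j\ln(1/a))\}$. This is (B1).

Let $b>0$. By Lemma 4.7(ii), $P(|S-z|\ge\theta^{1-n})$ decays geometrically. Hence $E|S|^s<\infty$ for some $s\in(0,1]$. Finally, $b\xi_0=S-\theta S^*$, where $S^*=b\sum_{j\ge0}\theta^j\xi_{j+1}$ has the law of $S$. This gives (B2). ∎

## 5. Proof of Theorem 2.2

(i) Necessity was proved in Section 4.3, where all conditions except $a+b\kappa<1$ were derived from explosive examples.

For sufficiency, let $\theta<1$ and fix $\delta\in(0,1]$. Take $L$ from Lemma 7.1, with $K=2/(1-\theta)$ and $\eta=(1-\theta)\delta/2$. A given explosive process has $\lambda_t\ge L$ for all $t\ge t_0$, where $t_0$ is deterministic. From time $t_0$ on it therefore also satisfies
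$$\lambda_{t+1}=\max\{L,\ F(\lambda_t,X_t)+C_t\}. \tag{5.1}$$

Define $Q^n_{t,\lambda}$, $d_n$ and $D_n$ for recursion (5.1), with starting points in $[L,\infty)$. This state space is an interval, and $x\mapsto\max\{L,x\}$ is $1$-Lipschitz. So (4.3)–(4.5) and Lemmas 4.2 and 4.4 hold with the same proofs, and (4.6) holds for $k\ge t_0$.

On $[L,\infty)$, Lemma 7.1 applies with $1$ in place of $\kappa$. The proof of Lemma 4.3 therefore gives (4.7) for the chosen $\delta$. It follows that $\lim_nD_n\le\psi(\delta)$. By (4.5), also $\lim_nd_n(r)\le\psi(\delta)$ for every $r$.

Since $\beta^X(k,n+t_0)\le\beta^X(k+t_0,n)$, we have
$$\beta^X(n+t_0)\le\sup_kE\,d_{n-1}(R_k)\le d_{n-1}(r)+\sup_kP(R_k>r). \tag{5.2}$$
Under (A2), $(R_k)$ is tight by Lemma 4.1. Letting $n\to\infty$ and then $r\to\infty$ gives $\limsup_n\beta^X(n)\le\psi(\delta)$. The function $\psi$ does not depend on $L$. Under (A1), letting $\delta\downarrow0$ thus proves absolute regularity.

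Under (B1) and (B2), take $\delta$ from Lemma 4.4, so that $D_n$ decays geometrically. The first inequality in (5.2), together with (4.3) and Lemma 4.1, gives $\beta^X(n+t_0)\le(1+M)\chi(D_{n-1})$. This bound decays geometrically as well.

(ii) We return to recursion (1.1). With $G$ from Lemma 7.2, put $\gamma_t=\sup\{G(v):e^v\ge s_t\}$. By part (iii) of that lemma, $(\gamma_t)$ is bounded and $\limsup_t\gamma_t\le1$.

Take two versions $(\lambda_t)$ and $(\lambda_t')$ that are independent up to time $k+1$ and use the same $Y_t$ and $C_t$ for $t\ge k+1$. From then on, their counts are ordered in the same way as their states. Lemma 7.2(ii) gives
$$E|\lambda_{t+1}-\lambda'_{t+1}|\le(a+b\gamma_t)\,E|\lambda_t-\lambda_t'|,\qquad t\ge k+1.$$

Let $\mathcal V$ be the total variation of $q$. Then $\omega(u)\le\mathcal V|u|/2$, and Lemma 4.2 gives $d_0(r)\le\mathcal Vr/(2-2a)$. By the first inequality in (4.6) and the Markov property,
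$$\beta^X(k,n)\le E\,d_0(|\lambda_{k+n}-\lambda'_{k+n}|)\le\frac{\mathcal V\,\sup_tER_t}{2(1-a)}\prod_{t=k+1}^{k+n-1}(a+b\gamma_t).$$
The supremum is finite by Lemma 4.1. For $\rho>\theta$, only finitely many of the numbers $a+b\gamma_t$ exceed $\rho$. So the product is $O(\rho^n)$, uniformly in $k$.

The lower bound follows from Lemma 4.7(ii), because $\min\{1,\theta^{n-1}x\}\ge\theta^{n-1}\min\{1,x\}$. ∎

## 6. Proof of Proposition 3.1

We compute the limiting variance from a linear representation, as Leucht and Neumann (2025) do. Let a tilde denote centering, and put $Z_t=\ln(X_t+1)-E\ln(X_t+1)$. With the rounding errors $\zeta_t=\ln(X_t+1)-\lambda_t-\xi_t$, recursion (3.1) gives
$$Z_t=\theta^t\widetilde\lambda_0+\sum_{j=0}^t\nu_j(\widetilde\xi_{t-j}+\widetilde\zeta_{t-j}),\qquad\nu_0=1,\quad\nu_j=b\theta^{j-1}\ \ (j\ge1).$$
Since $\sigma_t\ge\max\{1,t^c\}$, (4.11) and dominated convergence show that $\|\zeta_t\|_r$ is finite and tends to zero. Therefore $\sup_t\|Z_t\|_r<\infty$ and, as $t\to\infty$,
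$$\operatorname{cov}(Z_t,Z_{t+j})\longrightarrow\operatorname{var}(\xi)\sum_{i\ge0}\nu_i\nu_{i+j},\qquad j\ge0.$$

By Theorem 2.2(i), $\beta^X(j)$ decays geometrically. The covariance inequality (Doukhan, 1994, Section 1.2.2) gives
$$|\operatorname{cov}(Z_t,Z_{t+j})|\le8\,\beta^X(j)^{1-2/r}\|Z_t\|_r\|Z_{t+j}\|_r,\qquad j\geq1 .$$
Hence there is a constant $c_1$ such that, for all real weights $v_t$,
$$\operatorname{var}\Big(\sum_{t\le n}v_tZ_t\Big)\le c_1\sum_{t\le n}v_t^2. \tag{6.1}$$
By dominated convergence,
$$\frac1n\operatorname{var}\Big(\sum_{t=1}^nZ_t\Big)\longrightarrow\varsigma^2:=\operatorname{var}(\xi)\Big(\sum_j\nu_j\Big)^2=\operatorname{var}(\xi)\frac{(1-a)^2}{(1-\theta)^2}>0.$$

We now use the central limit theorem of Herrndorf (1984). It states that $n^{-1/2}\sum_{t=1}^nZ_t\to\mathcal N(0,\varsigma^2)$ for any centered sequence that is bounded in $L^r$ with $r>2$, has this positive limiting variance, and has strong mixing coefficients with $\sum_j\alpha(j)^{1-2/r}<\infty$. It applies because $\alpha(j)\le\beta^X(j)$.

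The statistic in the proposition equals $\sum_{t=1}^nv_{t,n}Z_t$, where $v_{t,n}=\sqrt n\,\ln n\,\ln t/\sum_{i=1}^n(\ln i)^2$. We have $\sum_{t\le n}(\ln t)^k\sim n(\ln n)^k$ for $k=1,2$. So both $\sum_tv_{t,n}^2$ and $n^{-1/2}\sum_tv_{t,n}$ tend to one, and $\sum_t(v_{t,n}-n^{-1/2})^2\to0$. By (6.1), the difference between the statistic and $n^{-1/2}\sum_{t=1}^nZ_t$ tends to zero in $L^2$. ∎

## 7. Some auxiliary results

This section concerns only the family $(\pi_\lambda)$. From the preceding proofs it uses only (4.1), (4.2) and the elementary facts stated with them.

*Proof of Proposition 2.1.* Almost surely, $\lfloor e^{\lambda+\xi}\rfloor$ and $\lfloor e^{\lambda'+\xi}\rfloor$ lie in the supports of $\pi_\lambda$ and $\pi_{\lambda'}$. By (4.1),
$$g(\lambda,\lambda')\le|\lambda-\lambda'|+\max\{e^{-|\lambda+\xi|},e^{-|\lambda'+\xi|}\}\qquad\text{a.s.} \tag{7.1}$$

(i) Choose $u_0>0$ with $\bar\omega(u_0)<1$. If $|\lambda-\lambda'|\le u_0$, the supports intersect by (4.2), so $g(\lambda,\lambda')=0$. Together with (7.1), this gives $\kappa\le1+1/u_0$. The inequality $\kappa\le\gamma$ follows from Lemma 7.2 below, since $g(\lambda,\lambda')\le E\Delta(X,X')$ for every coupling and $\gamma\ge1$.

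Let $\kappa>1$, and take pairs $(\mu_i,\mu_i')$ whose ratios $g(\mu_i,\mu'_i)/|\mu_i-\mu'_i|$ tend to $\kappa$. The distances $|\mu_i-\mu_i'|$ eventually exceed $u_0$, and they are bounded by (7.1).

Fix a value of $\xi$ for which (7.1) holds for all these pairs. If $|\mu_i|\to\infty$ along a subsequence, the ratios would have upper limit at most one along it. So the pairs are bounded, and they have a limit point off the diagonal.

By (4.2), $\lambda\mapsto\pi_\lambda(x)$ is continuous. Hence every set $\{g<c\}$ is open, that is, $g$ is upper semicontinuous. The supremum is therefore attained at the limit point.

(ii) Here $|\xi|$ exceeds every bound with positive probability. So (7.1) gives $g(\lambda,\lambda')\le|\lambda-\lambda'|$.

(iii) The support of $\pi_\lambda$ consists of the integers from $\lfloor e^\lambda y_0\rfloor$ to $\lceil e^\lambda y_1\rceil-1$. Let $\lambda<\lambda'$ and $g(\lambda,\lambda')>0$. Then $i=\lceil e^\lambda y_1\rceil$ and $j=\lfloor e^{\lambda'}y_0\rfloor$ satisfy $1\le i\le j$, and
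$$g(\lambda,\lambda')=\ln\frac{j+1}i\le\ln\frac ji+\ln2,\qquad\lambda'-\lambda\ge\ln\frac ji+\ln\frac{y_1}{y_0}.$$
The ratio is thus at most $\max\{1,\ln2/\ln(y_1/y_0)\}$. It equals $\ln2/\ln(y_1/y_0)$ for $\lambda=-\ln y_1$ and $\lambda'=-\ln y_0$. ∎

**Lemma 7.1.** *Let $K>0$ and $\eta\in(0,1)$. There are $L,B\in(0,\infty)$ and $\epsilon_1\in(0,1)$ such that, whenever $|\lambda-\lambda'|\le K$, some coupling $(X,X')$ of $\pi_\lambda$ and $\pi_{\lambda'}$ satisfies*
$$\Delta(X,X')\le B\ \text{ a.s.},\qquad P\big(\Delta(X,X')\le\kappa|\lambda-\lambda'|+\eta\big)\ge\epsilon_1.$$
*If $|\lambda|\ge L$, this holds with $1$ in place of $\kappa$.*

*Proof.* Choose $R$ with $P(|\xi|\le R)\ge1/2$, and put $L=R+K+\ln(1/\eta)$. For $|\lambda|\ge L$, use a common innovation $\xi$. By (4.1), $\Delta(X,X')\le K+1$ always, and $\Delta(X,X')\le|\lambda-\lambda'|+\eta$ on $\{|\xi|\le R\}$.

It remains to treat the compact set of pairs with $|\lambda|\le L$ and $|\lambda-\lambda'|\le K$. By the definition of $\kappa$, it is covered by the open sets
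$$\big\{(\lambda,\lambda'):\ \pi_\lambda(x)>1/j,\ \ \pi_{\lambda'}(x')>1/j,\ \ \Delta(x,x')<\kappa|\lambda-\lambda'|+\eta\big\},$$
where $x,x'\in\mathbb N_0$ and $j\in\mathbb N$. Take a finite subcover, and let $N\ge2$ bound all its indices $x,x',j$.

Put $T=\ln(N+1)+L+K$. If $\xi>T$, let $\xi'=\xi$. Otherwise, draw $\xi'$ independently from the law of $\xi$ conditioned on $\{\xi\le T\}$. Then $\xi'$ has the same law as $\xi$. Set $X=\lfloor e^{\lambda+\xi}\rfloor$ and $X'=\lfloor e^{\lambda'+\xi'}\rfloor$. In both cases,
$$\Delta(X,X')\le B:=\max\{K+1,\ h(L+K+T)\}.$$

Let $x,x',j$ index a member of the subcover that contains $(\lambda,\lambda')$. On $\{\xi>T\}$ both counts exceed $N$. Therefore
$$P(X=x,\ X'=x')=\frac{\pi_\lambda(x)\pi_{\lambda'}(x')}{P(\xi\le T)}\ge N^{-2}.$$
The lemma follows with $\epsilon_1=N^{-2}$. ∎

In the last lemma, the ordered maximal coupling in (i) and the bound $G\le\gamma$ in (iii) are due to Leucht and Neumann (2025). We include the arguments because $p$ is now arbitrary.

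**Lemma 7.2.** *Let $\lambda\le\lambda'$ and $G(v)=\sum_{k\ge1}\ln(1+1/k)\,q(\ln k-v)$.*

*(i) Some coupling of $\pi_\lambda$ and $\pi_{\lambda'}$ satisfies $X\le X'$ and $P(X\ne X')\le\omega(\lambda'-\lambda)$.*

*(ii) Every coupling with $X\le X'$ satisfies*
$$E\Delta(X,X')=\int_\lambda^{\lambda'}G(v)\,dv\le\lambda'-\lambda+\omega(\lambda'-\lambda).$$

*(iii) We have $G\le\gamma$. If $q$ has bounded variation, then $G$ is bounded and $\limsup_{v\to\infty}G(v)\le1$.*

*Proof.* (i) The distribution functions of $\pi_\lambda$ and $\pi_{\lambda'}$ are ordered. They remain so after the common part $\min\{\pi_\lambda,\pi_{\lambda'}\}$ is removed from both. Put the common part on the diagonal, couple the remainders by their quantiles, and use (4.2).

(ii) If $X\le X'$, then $\Delta(X,X')=\sum_{k\geq1}\ln(1+1/k)\mathbf 1\{X<k\le X'\}$ and
$$P(X<k\le X')=P(X'\ge k)-P(X\ge k)=\int_\lambda^{\lambda'}q(\ln k-v)\,dv.$$
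This proves the identity. For the inequality we may therefore use a common innovation, which gives $E[h(\lambda'+\xi)-h(\lambda+\xi)]$.

Write $h(u)=u^++(h(u)-u^+)$. The first term is $1$-Lipschitz and contributes at most $\lambda'-\lambda$. The second takes values in $[0,1]$ and contributes at most $\omega(\lambda'-\lambda)$.

(iii) Since $k\ln(1+1/k)\le1$,
$$G(v)\le\sum_{k\ge1}e^{-v}p(ke^{-v})\le\sum_{k\ge1}\int_{(k-1)e^{-v}}^{ke^{-v}}\sup_{y\ge x}p(y)\,dx=\gamma.$$

Now let $\mathcal V(I)$ be the variation of $q$ on an interval $I$, and put $I_k=[\ln k-v,\ln(k+1)-v]$. The length of $I_k$ is $\ln(1+1/k)\le1/k$, and $q(\ln k-v)\le q(x)+\mathcal V(I_k)$ for $x\in I_k$. Hence, for every $N\ge1$,
$$G(v)\le\sum_{k\ge1}\int_{I_k}q+\sum_{k\ge1}\frac{\mathcal V(I_k)}k\le1+\mathcal V\big((-\infty,\ln N-v]\big)+\frac{\mathcal V(\mathbb R)}N.$$
So $G$ is bounded. Letting $v\to\infty$ and then $N\to\infty$ gives the last claim. ∎
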